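# Online Recovery of a Low-Rank Parameter Matrix under Feedback: Exact Rates and Efficient Oracle Properties

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give an online algorithm for recovering a low-rank parameter matrix when the regressors may depend arbitrarily on the past. It uses the one-step predictions of recursive least squares as instruments, and it needs neither the rank nor the noise level $\sigma$. Let $s_N$ be the energy of the weakest direction of the noiseless output, and let $F_N$ be the sum of the leverages. Under regularity conditions we prove three properties. (i) The rank is found in finite time if $\liminf s_N/F_N>\sigma^2$, even with collinear regressors. (ii) The squared error of the row space is almost surely at most $(2+o(1))\sigma^2\log\log s_N/(s_N-\sigma^2F_N)$. (iii) The whole estimation error is asymptotically normal, and for isotropic noise it has the efficient covariance of the model with known rank. No estimator improves the threshold in (i) or the constant in (ii). Reduced-rank least squares can miss the rate in (ii), even when it is given the rank and the Lai–Wei condition holds. These results strengthen all three oracle theorems of Fu, Zhou, Hu and Zhao.

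## I. Introduction

A system with many outputs is often driven by a few latent signals. Its parameter matrix then has low rank, and the row space of that matrix contains everything in the output that can be predicted. This paper studies how well the rank, the row space and the matrix can be learned online from closed-loop data.

In multivariate statistics, the standard estimator is reduced-rank least squares [1], whose limit law for regular designs is given in [2]. The rank can be selected by a rank penalty [4] or an adaptive nuclear norm [6]. Nuclear-norm bounds are also available for stable autoregressions [20] and, more recently, for non-ergodic Ornstein–Uhlenbeck processes [18].

In systems and control, the basic result for general feedback is due to Lai and Wei [14]. Least squares has squared error $O(\log\lambda_{\max}/\lambda_{\min})$, in terms of the extreme eigenvalues of the Gram matrix. The logarithm cannot be removed for a general parameter [12], [15]. Model orders have been selected by accumulated prediction errors and related criteria [13], [21], [22], and so have cointegration ranks [5].

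The closest work is that of Fu, Zhou, Hu and Zhao [9], who threshold the singular values of the recursive least squares (RLS) estimate. Under the Lai–Wei condition $\log\lambda_{\max}=o(\lambda_{\min})$, they identify the rank in finite time and retain the least squares error bound. They also prove that a projection of the error is asymptotically normal. For a rank-deficient matrix this last result assumes distinct nonzero singular values. Its tuning conditions also force $\log\lambda_{\max}=o_p(\lambda_{\min}^{1/2})$ whenever the limit is nonzero (Remark 3). Neither their rate nor their limiting covariance improves on least squares.

We replace the thresholding stage and obtain the following.

- **(i) Rank.** Finite-time identification holds under the assumptions of [9]. It also holds under a condition on the signal that places no lower bound on $\lambda_{\min}$ (Theorem 1).
- **(ii) Error.** The bound of [9] is retained. In addition, the row space obeys an iterated-logarithm bound in which feedback costs exactly $\sigma^2F_N$ units of signal energy (Theorem 2).
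- **(iii) Distribution.** The entire error is asymptotically normal, with $r(d+n-r)$ degrees of freedom for a $d\times n$ matrix of rank $r$. No singular-value gaps or tuning conditions are needed (Theorem 3).
- **(iv) Optimality.** The rank threshold and the iterated-logarithm constant are optimal among all estimators (Theorem 4). Reduced-rank least squares does not attain the row-space rate (Proposition 1).

Several ingredients are borrowed. The RLS energy identity comes from [14]. Our rank statistic is a matrix form of predictive least squares [21], [22]. Model outputs were used as instruments in [23]. Related ways of separating instruments from noise appear in [3], [7], [17], and bias caused by feedback is studied in [19]. The feedback laws in our lower bounds adapt ideas of [12], [14], [15]. What we add is the estimator, the inequality of Lemma 1, and the matching bounds.

Section II gives the algorithm and Section III its properties. Section IV contains the example, and Section V concludes. Proofs are in the Appendix.

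**Notations.** We write $\|\cdot\|$ for the Euclidean or operator norm and $\|\cdot\|_F$ for the Frobenius norm. Eigenvalues $\lambda_i(\cdot)$ and singular values $\sigma_i(\cdot)$ are in decreasing order. The coordinate vectors are $e_i$. A sum without limits runs over $1\le k\le N$. Constants in almost sure bounds may depend on the sample path.

## II. Problem Formulation and Online Algorithm

Consider
$$y_{k+1}=\Theta^\top\varphi_k+\varepsilon_{k+1},\qquad k\ge1,\tag{1}$$
where $\Theta\in\mathbb R^{d\times n}$ has unknown rank $r$. Let $\mathcal R$ be the range of $\Theta^\top$, and let $\Pi$ be the orthogonal projector onto it. The signal $m_k=\Theta^\top\varphi_k$ lies in $\mathcal R$. Put
$$V_N=I_d+\sum\varphi_k\varphi_k^\top,\quad f_k=\varphi_k^\top V_k^{-1}\varphi_k,\quad F_N=\sum f_k,\quad K_N=\#\{k\le N:f_k>\tfrac12\}.\tag{2}$$
We call $f_k$ the leverage and write $\lambda_{\min}(N),\lambda_{\max}(N)$ for the extreme eigenvalues of $V_N$. Since $1-f_k=\det V_{k-1}/\det V_k$,
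$$K_N/2\le F_N\le\log\det V_N\le d\log\lambda_{\max}(N).\tag{3}$$
The same identity shows that $F_N\to\infty$ if and only if $\lambda_{\max}(N)\to\infty$. In that case, $f_N\to0$ implies $F_N\sim\log\det V_N$.

Let $\Theta_{N+1}=V_N^{-1}\sum\varphi_ky_{k+1}^\top$ be the RLS estimate, with $\Theta_1=0$. Define the instrument
$$\hat y_k=\begin{cases}\Theta_k^\top\varphi_k,&f_k\le1/2,\\ y_{k+1},&f_k>1/2.\end{cases}\tag{4}$$
The second case handles regressors so unusual that the prediction is unreliable. Set
$$G_N=\sum y_{k+1}\hat y_k^\top,\qquad H_N=\sum\hat y_k\hat y_k^\top,\qquad\Gamma_N=G_N+G_N^\top-H_N,\tag{5}$$
$$\tau_N=F_N^{2/3}+\sqrt{K_N\lambda_{\min}(N)}.\tag{6}$$
The number $v^\top\Gamma_Nv$ is the squared error saved by predicting $v^\top y_{k+1}$ with $v^\top\hat y_k$ instead of zero.

> **Algorithm 1.** For $N=1,2,\dots$:
>
> **Step 1 (prediction).** Update (2), (4) and (5), and set
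> $\Theta_{N+1}=\Theta_N+V_N^{-1}\varphi_N(y_{N+1}-\Theta_N^\top\varphi_N)^\top$.
>
> **Step 2 (recovery).** Let $\mathcal U_N$ be the span of the eigenvectors of $\Gamma_N$ with eigenvalues greater than $\tau_N$. Let $\hat\Pi_N$ be the orthogonal projector onto $G_N\mathcal U_N$. Output
> $\hat r_N=\dim\mathcal U_N$ and $X_{N+1}=\Theta_{N+1}\hat\Pi_N$.

Storage and work per step do not depend on $N$. The next lemma explains the multiplication by $G_N$.

**Lemma 1.** Suppose $\hat r_N=r\ge1$. Put $\gamma_N=\lambda_r(\Gamma_N)$ and $M_N=\sum\varepsilon_{k+1}\hat y_k^\top$. Then $\hat\Pi_N$ has rank $r$, and
$$\|\hat\Pi_N-\Pi\|\le\max_{\|v\|=1}\frac{2\|M_Nv\|}{\gamma_N+v^\top H_Nv}.\tag{7}$$

*Proof.* See Appendix B. ∎

Apart from $K_N$ terms, $M_Nv$ is a martingale whose variance is controlled by $v^\top H_Nv$. That quantity also appears in the denominator, so the accuracy is governed by $\gamma_N$.

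## III. Theoretical Properties of the Algorithm

Put $S_N=\sum m_km_k^\top$, $s_N=\lambda_r(S_N)$ and $\bar s_N=\operatorname{tr}S_N$. For $r\ge1$,
$$s_N\ge\sigma_r(\Theta)^2\,(\lambda_{\min}(N)-1).\tag{8}$$

**Assumption 1.** Each $\varphi_k$ is $\mathcal F_k$-measurable, $\{\varepsilon_k,\mathcal F_k\}$ is a martingale difference sequence, and $\sup_k\mathbb E[\|\varepsilon_{k+1}\|^\beta\mid\mathcal F_k]<\infty$ a.s. for some $\beta>2$.

Write $\Sigma_k=\mathbb E[\varepsilon_{k+1}\varepsilon_{k+1}^\top\mid\mathcal F_k]$. Let $\sigma>0$ be any finite, possibly random, number with $\Sigma_k\preceq\sigma^2I_n$ for all $k$.

**Assumption 2.** Almost surely, $\lambda_{\max}(N)\to\infty$ and at least one of the following holds:

- (a) $F_N=o(\lambda_{\min}(N))$;
- (b) $f_N\to0$, $\log\bar s_N=o(s_N)$ and $\liminf s_N/F_N>\sigma^2$.

For $r=0$, the conditions involving $s_N$ are omitted.

**Remark 1.** By (3), the excitation condition of [9] implies (a). Condition (b) allows $\lambda_{\min}(N)$ to stay bounded, as happens under fixed linear feedback without dither. Its second requirement follows from the third when $r=1$. Its first holds for all bounded regressors, because $V_k^{-1}$ converges and $\varphi_k^\top(V_{k-1}^{-1}-V_k^{-1})\varphi_k=f_k^2/(1-f_k)$.

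### A. Convergence of the Rank Estimates

**Theorem 1.** Under Assumptions 1 and 2, almost surely $\hat r_N=\operatorname{rank}(X_{N+1})=r$ for all large $N$. If $r\ge1$, then also
$$\gamma_N\ge(1-o(1))(s_N-\sigma^2F_N)\quad\text{a.s.}\tag{9}$$

*Proof.* We bound $\Gamma_N$ from above on $\mathcal R^\perp$ and from below on $\mathcal R$. See Appendix C. ∎

### B. Convergence of the Entries and the Row Space

The exact constant needs comparable signal directions and a growth condition.

**Assumption 3.** For some $\alpha\in(0,1)$, almost surely $f_N\to0$, $\bar s_N=O(s_N)$ and $\|m_N\|^2+f_NF_N=O(s_N^\alpha)$.

**Theorem 2.** Let Assumptions 1 and 2 hold, let $r\ge1$, and put $\ell_N=\min\{F_N,\log(2+\bar s_N)\}$.

(i) Almost surely,
$$\|X_{N+1}-\Theta\|=O\Big(\sqrt{\frac{F_N}{\lambda_{\min}(N)}}\Big),\qquad\|\hat\Pi_N-\Pi\|=O\Big(\sqrt{\frac{\ell_N}{s_N}}+\frac{K_N}{s_N}\Big)=o(1).\tag{10}$$

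(ii) If Assumption 3 also holds, then almost surely
$$\limsup_{N\to\infty}\frac{s_N-\sigma^2F_N}{2\sigma^2\log\log s_N}\,\|\hat\Pi_N-\Pi\|^2\le1,\tag{11}$$
$$\|V_N^{1/2}(X_{N+1}-\Theta)\|_F^2\le(r\sigma^2+o(1))F_N.\tag{12}$$

*Proof.* We insert (9) and martingale bounds into (7). See Appendix D. ∎

**Remark 2.** The first bound in (10) implies the rate of [9, Theorem 2]. Moreover,
$$\|(X_{N+1}-\Theta)(I-\Pi)\|\le\|X_{N+1}\|\,\|\hat\Pi_N-\Pi\|.$$
So under Assumption 2(a), $d(n-r)$ of the $dn$ coordinates of the error inherit the row-space rate. For example, take bounded regressors with $\lambda_{\min}(N)\asymp(\log N)^2$ and $s_N\asymp N$. For these coordinates [9] gives $O((\log N)^{-1/2})$, while (11) gives $O(\sqrt{\log\log N/N})$.

### C. Asymptotic Normality of the Estimates

Call an adapted sequence $\{x_k\}$ *stable*, with deterministic positive definite normalizers $D_N$, if
$$D_N^{-1/2}\Big(\sum x_kx_k^\top\Big)D_N^{-1/2}\xrightarrow{\mathbb P}I,\qquad\max_{k\le N}\|D_N^{-1/2}x_k\|\xrightarrow{\mathbb P}0.$$
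Let the columns of $B\in\mathbb R^{n\times r}$ be an orthonormal basis of $\mathcal R$, and let $z_k=B^\top m_k$ be the latent signal. Below, $Z$ denotes a matrix of independent standard normal entries, of the size required.

**Assumption 4.** We have $\Sigma_k=\Sigma$ for a deterministic matrix $\Sigma$. Also $F_N=o(s_N)$ a.s. and $K_N=o_p(s_N^{1/2})$.

The last requirement is automatic when $f_N\to0$ a.s.

**Theorem 3.** Let Assumptions 1, 2 and 4 hold, and let $r\ge1$.

(i) If $\{z_k\}$ is stable with normalizers $\Lambda_N$, then
$$\Lambda_N^{1/2}B^\top(\hat\Pi_N-\Pi)=\Lambda_N^{-1/2}\sum z_k\varepsilon_{k+1}^\top(I-\Pi)+o_p(1)\xrightarrow{\mathcal D}Z\Sigma^{1/2}(I-\Pi).\tag{13}$$

(ii) Suppose $\{\varphi_k\}$ is stable with normalizers $D_N$. Let $P_N$ be the orthogonal projector onto the range of $D_N^{1/2}\Theta$. Then $Z_N=D_N^{-1/2}\sum\varphi_k\varepsilon_{k+1}^\top\xrightarrow{\mathcal D}Z\Sigma^{1/2}$, and
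$$D_N^{1/2}(X_{N+1}-\Theta)=Z_N\Pi+P_NZ_N(I-\Pi)+o_p(1).\tag{14}$$
If $\Sigma=\sigma^2I_n$, then
$$\sigma^{-2}\|V_N^{1/2}(X_{N+1}-\Theta)\|_F^2\xrightarrow{\mathcal D}\chi^2_{r(d+n-r)}.\tag{15}$$

*Proof.* We linearize the relation $(I-\hat\Pi_N)G_N\mathcal U_N=\{0\}$. See Appendix E. ∎

The leading term in (13) is the normalized error, off $\mathcal R$, of an oracle that observes $z_k$ and regresses $y_{k+1}$ on it. This part needs no stability of $\{\varphi_k\}$ itself.

The map applied to $Z_N$ in (14) is the orthogonal projection onto the tangent space of the rank-$r$ matrices at $D_N^{1/2}\Theta$. For isotropic noise, (14) therefore has the Gaussian Cramér–Rao covariance of the known-rank model. Least squares has $dn$ degrees of freedom in (15).

**Remark 3.** The hypotheses of [9, Theorem 3] imply those of Theorem 3(ii) whenever the limit there is nonzero. In the notation of [9], stability holds with $D_N=B_N^2$. A nonzero limit in their Assumption 7 forces $\lambda_{\min}(N)^{1/2}=O_p(\|C_N\|)$. Their penalty satisfies $\log\lambda_{\max}(N)/\lambda_{\min}(N)=o(\lambda_N)$ and $\lambda_N\|C_N\|=o_p(1)$. Hence $\log\lambda_{\max}(N)=o_p(\lambda_{\min}(N)^{1/2})$, and $K_N=o_p(s_N^{1/2})$ follows from (3) and (8).

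### D. Optimality of the Threshold and the Rate

A *feedback law* specifies $\varphi_k$ as a measurable function of $y_2,\dots,y_k$. The estimators below may know this law.

**Theorem 4.** Let the noise be i.i.d. $\mathcal N(0,\sigma^2I_n)$.

(i) Let $1\le r\le\min\{n,d-1\}$. There is a feedback law with $\|\varphi_k\|\le1$ under which no rank estimator is almost surely eventually correct for all $\Theta$ of rank $r-1$ or $r$ that satisfy Assumption 2(b) with $\ge$ in place of $>$.

(ii) Let $1\le r\le\min\{n-1,d-3\}$. There is a feedback law with $\|\varphi_k\|\le1$ and the following property. For every sequence of symmetric estimators $\check\Pi_N$ and all $1<c<c'$, some $\Theta$ of rank $r$ satisfies Assumptions 1–3, has $\lim s_N/(\sigma^2F_N)\in(c,c')$, and gives
$$\limsup_{N\to\infty}\frac{s_N-\sigma^2F_N}{2\sigma^2\log\log s_N}\,\|\check\Pi_N-\Pi\|^2\ge1\quad\text{a.s.}\tag{16}$$

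*Proof.* We construct a subsystem that carries signal energy $(\sigma^2+o(1))F_N$ while its outputs resemble pure noise. See Appendix F. ∎

## IV. A Closed-Loop Example

Let $\Pi_N^{\rm RR}$ project onto the row space of the minimizer of $\sum\|y_{k+1}-X^\top\varphi_k\|^2$ over matrices of rank at most $r$. The estimators of [4], [6] have this row space whenever they select the correct rank.

**Proposition 1.** There is a system with $d=3$, $n=2$, $r=1$ and standard Gaussian noise that satisfies the Lai–Wei condition and has
$$(\log N)^{3/4}\|\hat\Pi_N-\Pi\|\xrightarrow{\mathcal D}|\mathcal N(0,1)|,\qquad\mathbb P\big\{\|\Pi_N^{\rm RR}-\Pi\|\ge0.02(\log N)^{-1/2}\big\}\to1.$$

*Proof.* See Appendix G. ∎

Thus knowing the rank does not protect reduced-rank least squares from a bias that dominates the error of Algorithm 1.

## V. Conclusions

Using RLS predictions as instruments gives finite-time rank identification, an exact almost sure rate for the row space, and an efficient limit law. In the worst case over feedback laws, the usable signal energy is $s_N-\sigma^2F_N$.

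The exact constant is proved only for signal directions of comparable energy. For widely separated energies we have the bound (10). The lower bounds also leave open the few dimensions excluded in Theorem 4.

## Appendix

### A. Preliminary Results

Assumption 1 is in force throughout.

**Lemma A1.** Let the vectors $x_k$ and the numbers $c_k\in[0,1]$ be $\mathcal F_k$-measurable. Almost surely,
$$\sum x_k\varepsilon_{k+1}^\top=O\Big(\big(1+\sum\|x_k\|^2\big)^{2/3}\Big),\qquad\sum c_k(\varepsilon_{k+1}\varepsilon_{k+1}^\top-\Sigma_k)=O(1)+o\Big(\sum c_k\Big).$$

*Proof.* By Chow's theorem [10, Theorem 2.17], a martingale converges a.s. where the conditional $p$th absolute moments of its increments are summable, for $1\le p\le2$. Divide the increments by $(1+\sum_{i\le k}\|x_i\|^2)^{2/3}$ and by $1+\sum_{i\le k}c_i$, and take $p=2$ and $p=\min\{2,\beta/2\}$, respectively. Then apply Kronecker's lemma, or Abel's test if the divisor stays bounded. ∎

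**Lemma A2** (after [14]). Put $\tilde\Theta_k=\Theta_k-\Theta$, $g_k=\tilde\Theta_k^\top\varphi_k$ and $Q_N=\tilde\Theta_{N+1}^\top V_N\tilde\Theta_{N+1}$. Almost surely,
$$Q_N+\sum(1-f_k)g_kg_k^\top=\sum f_k\Sigma_k+o(F_N)+O(1).\tag{17}$$
For any adapted $\{x_k\}$, almost surely and uniformly over unit vectors $v$,
$$\Big\|\sum\varepsilon_{k+1}x_k^\top v\Big\|^2=O\Big(\log\big(2+\sum\|x_k\|^2\big)\Big)\Big(1+\sum(x_k^\top v)^2\Big).\tag{18}$$

*Proof.* The recursion $V_k\tilde\Theta_{k+1}=V_k\tilde\Theta_k+\varphi_k(\varepsilon_{k+1}-g_k)^\top$ gives
$$Q_k-Q_{k-1}+(1-f_k)g_kg_k^\top=(1-f_k)(g_k\varepsilon_{k+1}^\top+\varepsilon_{k+1}g_k^\top)+f_k\varepsilon_{k+1}\varepsilon_{k+1}^\top.$$
Sum and take traces. By Lemma A1, $t=\sum(1-f_k)\|g_k\|^2$ satisfies $t\le O((1+t)^{2/3})+O(1+F_N)$. So $t=O(1+F_N)$, the cross term is $O((1+F_N)^{2/3})$, and (17) follows.

Now apply (17) and (3) with regressors $x_k$ and parameter zero. This bounds $\|(I+\sum x_kx_k^\top)^{-1/2}\sum x_k\varepsilon_{k+1}^\top\|^2$ by a multiple of the logarithm in (18), which proves (18). ∎

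The next lemma is a version of the classical upper law of the iterated logarithm.

**Lemma A3.** Let $\{\xi_k,\mathcal F_k\}$ be scalar martingale differences, and let $t_k\ge3$ be adapted and nondecreasing with $t_k\to\infty$. Put $v_N=\sum\mathbb E[\xi_{k+1}^2\mid\mathcal F_k]$. Suppose that, for some $\eta>0$, almost surely $v_N=O(t_N)$ and
$$\sum_{k\ge1}t_k^{\eta-\beta/2}\,\mathbb E[|\xi_{k+1}|^\beta\mid\mathcal F_k]<\infty.$$
Then $|\sum\xi_{k+1}|\le\sqrt{2v_N\log\log t_N}+o(\sqrt{t_N\log\log t_N})$ a.s.

*Proof.* Put $\eta'=\min\{\eta/\beta,1/4\}$ and $b_k=t_k^{1/2-\eta'}$. Let $\xi'_{k+1}$ be $\xi_{k+1}1\{|\xi_{k+1}|\le b_k\}$ minus its conditional mean. Markov's inequality gives
$$\sum_{k\ge1}\mathbb P(|\xi_{k+1}|>b_k\mid\mathcal F_k)<\infty,\qquad\sum_{k\ge1}t_k^{-1/2}\,\mathbb E\big[|\xi_{k+1}|1\{|\xi_{k+1}|>b_k\}\mid\mathcal F_k\big]<\infty.$$
By the conditional Borel–Cantelli lemma and Kronecker's lemma, $\sum(\xi_{k+1}-\xi'_{k+1})=o(\sqrt{t_N})$.

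Freedman's inequality [8] concerns a martingale started at zero with increments bounded by $b$. The probability that its modulus reaches $x$ while its predictable variation is at most $v$ is at most $2\exp\{-x^2/(2v+2bx)\}$.

For rational $q>1$ and $c>0$, apply it to $\sum\xi'_{k+1}1\{t_k\le q^j\}$ with
$$b=2q^{j(1/2-\eta')},\qquad v=cq^j,\qquad x^2=2cq^{j+1}\log j.$$
The bound is $2j^{-q+o(1)}$, which is summable in $j$. Choosing $j$ with $q^{j-1}<t_N\le q^j$, we find that for all large $N$,
$$v_N\le ct_N\quad\Longrightarrow\quad\Big|\sum\xi'_{k+1}\Big|^2\le(2cq^2+o(1))\,t_N\log\log t_N.$$
Let $c$ range over a finite grid covering the bounded range of $v_N/t_N$. Then let the mesh tend to zero and $q$ tend to one. ∎

**Lemma A4.** If $\Sigma_k=\Sigma$ and $\{x_k\}$ is stable with normalizers $D_N$, then $D_N^{-1/2}\sum x_k\varepsilon_{k+1}^\top\xrightarrow{\mathcal D}Z\Sigma^{1/2}$ and $D_N^{-1}\to0$.

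*Proof.* Take any linear functional of the sum. By stability, its total conditional variance converges in probability to the required constant. Its conditional $\beta$th absolute moments sum to $O_p(\max_k\|D_N^{-1/2}x_k\|^{\beta-2})=o_p(1)$, which gives the conditional Lindeberg condition.

Deleting terms with conditional variance above one makes the array square integrable, and it changes the sum with vanishing probability. The martingale central limit theorem [10, Corollary 3.1] and the Cramér–Wold device give the limit.

For some $N_0$, the vectors $x_1,\dots,x_{N_0}$ span the space with positive probability. Since $D_N^{-1/2}x_k\to0$ in probability for each of them and $D_N$ is deterministic, $D_N^{-1}\to0$. ∎

### B. Proof of Lemma 1

For a unit vector $v\in\mathcal U_N$, (5) gives
$$\|G_Nv\|\ge v^\top G_Nv=\tfrac12v^\top(\Gamma_N+H_N)v\ge\tfrac12(\gamma_N+v^\top H_Nv)>0.$$
So $G_N$ is injective on $\mathcal U_N$, and $\hat\Pi_N$ has rank $r$. For orthogonal projectors of equal rank,
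$$\|\hat\Pi_N-\Pi\|=\|(I-\Pi)\hat\Pi_N\|=\max_{v\in\mathcal U_N,\ \|v\|=1}\frac{\|(I-\Pi)G_Nv\|}{\|G_Nv\|}.$$
Finally, $(I-\Pi)m_k=0$ gives $(I-\Pi)G_N=(I-\Pi)M_N$. ∎

### C. Proof of Theorem 1

We argue on a fixed sample path outside a null set. Put $\delta_k=\hat y_k-m_k$, which equals $g_k$ if $f_k\le1/2$ and $\varepsilon_{k+1}$ otherwise. Define
$$J_N=\sum\varepsilon_{k+1}m_k^\top,\qquad E_N=\sum\varepsilon_{k+1}\delta_k^\top,\qquad R_N=\sum\delta_k\delta_k^\top.$$
Expanding (5) gives
$$M_N=J_N+E_N,\qquad\Gamma_N=S_N-R_N+M_N+M_N^\top.\tag{19}$$

*Step 1: bounds on the error terms.* By Lemma A1, the sum of $\|\varepsilon_{k+1}\|^2$ over the times with $f_k>1/2$ is $O(1+K_N)$. At all other times $1-f_k\ge1/2$. So (17) and (3) yield
$$\|Q_N\|\le(\sigma^2+o(1))F_N,\qquad\operatorname{tr}R_N=O(F_N).\tag{20}$$
If $f_N\to0$, then $K_N$ is bounded, and (17) yields more precisely
$$\|R_N\|\le(\sigma^2+o(1))F_N.\tag{21}$$
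Applying (18) with $x_k=g_k1\{f_k\le1/2\}$ gives
$$\|E_N\|=O\big(\sqrt{F_N\log(2+F_N)}+K_N\big).\tag{22}$$

We have $J_N^\top=\Theta^\top(V_N\tilde\Theta_{N+1}+\Theta)$. Hence $\|J_Nv\|\le\|Q_N\|^{1/2}\|V_N^{1/2}\Theta v\|+\|\Theta\|^2$ for unit $v$, where $\|V_N^{1/2}\Theta v\|^2=v^\top S_Nv+\|\Theta v\|^2$. We may also apply (18) with $x_k=m_k$. The better of the two bounds gives, uniformly over unit $v$,
$$\|J_Nv\|^2=O\big(\ell_N(1+v^\top S_Nv)\big).\tag{23}$$

*Step 2: no overestimation.* If $w\in\mathcal R^\perp$ is a unit vector, then $S_Nw=J_Nw=0$. So $w^\top\Gamma_Nw\le2\|E_N\|$. In case (a), $K_N=o(\lambda_{\min}(N))$. In case (b), $K_N=O(1)$. Either way, (6) and (22) give $\|E_N\|=o(\tau_N)$. By the Courant–Fischer theorem, $\hat r_N\le r$ eventually. This settles the case $r=0$.

*Step 3: no underestimation.* Let $r\ge1$. In both cases, (3) and (8) give
$$F_N+\lambda_{\min}(N)=O(s_N),\qquad\ell_N+K_N+\tau_N=o(s_N),\qquad s_N-\sigma^2F_N\asymp s_N\to\infty.\tag{24}$$
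Also $\|R_N\|\le\sigma^2F_N+o(s_N)$, by (20) in case (a) and by (21) in case (b).

For unit $v\in\mathcal R$ we have $v^\top S_Nv\ge s_N$. By (19) and (22)–(24), uniformly over such $v$,
$$v^\top\Gamma_Nv\ge(1-o(1))\,v^\top S_Nv-\sigma^2F_N-o(s_N).$$
The Courant–Fischer theorem gives (9). Since $\tau_N=o(s_N)$, we get $\hat r_N=r$ eventually.

*Step 4: the rank of $X_{N+1}$.* For unit $v$,
$$v^\top S_Nv\le2v^\top H_Nv+2\|R_N\|=O(v^\top H_Nv+s_N).$$
Moreover $\log(2+F_N)=O(\ell_N)$. Hence (22) and (23) give
$$\|M_Nv\|=O\big(\sqrt{\ell_N(v^\top H_Nv+s_N)}+K_N\big).$$
By Lemma 1 and (9),
$$\|\hat\Pi_N-\Pi\|=O\big(\sqrt{\ell_N/s_N}+K_N/s_N\big)=o(1).\tag{25}$$
Thus $\|\Pi v\|\to1$ uniformly over unit vectors $v$ in the range of $\hat\Pi_N$. For these vectors, (20) and (24) give
$$\|V_N^{1/2}\Theta_{N+1}v\|\ge\sqrt{s_N}\,\|\Pi v\|-\|Q_N\|^{1/2}>0$$
for large $N$. So $X_{N+1}$ has rank $r$. ∎

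### D. Proof of Theorem 2

(i) The row-space bound is (25), and it is $O(\sqrt{F_N/s_N})$ by (3) and (24). Write
$$X_{N+1}-\Theta=\tilde\Theta_{N+1}\hat\Pi_N+\Theta(\hat\Pi_N-\Pi).\tag{26}$$
Since $\|\tilde\Theta_{N+1}\|^2\le\|Q_N\|/\lambda_{\min}(N)$, the first bound follows from (20) and (24).

(ii) Now $K_N=O(1)$ and $\operatorname{tr}H_N\le2\bar s_N+2\operatorname{tr}R_N=O(s_N)$. Also $\|g_k\|^2\le\|Q_{k-1}\|f_k/(1-f_k)$, so Assumption 3 gives $\|\hat y_k\|^2=O(s_k^\alpha)$.

Fix unit vectors $w$ and $v$. We apply Lemma A3 with
$$\xi_{k+1}=(w^\top\varepsilon_{k+1})(v^\top\hat y_k)1\{f_k\le\tfrac12\},\qquad t_k=3+\bar s_k,\qquad2\eta=(1-\alpha)(\beta/2-1).$$
Its moment series is bounded by a multiple of $\sum_k\|\hat y_k\|^2t_k^{-1-\eta}$. This converges because $\operatorname{tr}H_k=O(t_k)$. The indicator removes only finitely many terms, so
$$|w^\top M_Nv|\le\sqrt{2\sigma^2\,v^\top H_Nv\,\log\log s_N}+o\big(\sqrt{s_N\log\log s_N}\big).\tag{27}$$

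This holds simultaneously on a countable dense set of pairs $(w,v)$ that includes the coordinate vectors. In particular, $\|M_N\|=O(\sqrt{s_N\log\log s_N})$. After division by $\sqrt{s_N\log\log s_N}$, both main terms in (27) are therefore Lipschitz in $(w,v)$, uniformly in $N$. By compactness, (27) holds uniformly over all unit $w$ and $v$.

For $p\ge0$ we have $2\sqrt p/(\gamma_N+p)\le\gamma_N^{-1/2}$. Lemma 1 now gives
$$\|\hat\Pi_N-\Pi\|\le\sqrt{2\sigma^2\log\log s_N/\gamma_N}+o\big(\sqrt{\log\log s_N/s_N}\big).$$
Together with (9) and (24), this proves (11).

Multiply (26) by $V_N^{1/2}$. The first term has squared Frobenius norm at most $r\|Q_N\|$. The second has squared Frobenius norm $O(\bar s_N\|\hat\Pi_N-\Pi\|^2)=O(\log\log s_N)$. This is $o(F_N)$, because $\log s_N=O(\log\det V_N)=O(F_N)$. Now (20) gives (12). ∎

### E. Proof of Theorem 3

(i) Let $w$ be a unit vector orthogonal to $\mathcal U_N$, so that $w^\top\Gamma_Nw\le\tau_N$. By (19), (20), (22) and (23),
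$$w^\top S_Nw\le\tfrac12w^\top S_Nw+O(\tau_N+F_N).$$
Hence $\|\Pi w\|^2\le w^\top S_Nw/s_N\to0$ a.s., uniformly in $w$.

If $T_N$ is the projector onto $\mathcal U_N$, this says that $T_NB\to B$. For large $N$, put $U_N=T_NB(B^\top T_NB)^{-1}$. Its columns lie in $\mathcal U_N$, it converges to $B$, and $U_N^\top m_k=z_k$.

By construction, $U_N^\top G_N^\top(I-\hat\Pi_N)=0$. Substitute $y_{k+1}=Bz_k+\varepsilon_{k+1}$ and $U_N^\top\hat y_k=z_k+U_N^\top\delta_k$. Since $B^\top(I-\hat\Pi_N)=-B^\top(\hat\Pi_N-\Pi)$, we obtain
$$\Big(\sum z_kz_k^\top+U_N^\top\sum\delta_kz_k^\top\Big)B^\top(\hat\Pi_N-\Pi)=\Big(\sum z_k\varepsilon_{k+1}^\top+U_N^\top E_N^\top\Big)(I-\hat\Pi_N).\tag{28}$$

Let $a_N$ be the smallest eigenvalue of $\Lambda_N$. Stability gives $s_N/a_N\to1$ in probability, so $\operatorname{tr}R_N=o_p(a_N)$. By the Cauchy–Schwarz inequality,
$$\Big\|\Lambda_N^{-1/2}U_N^\top\sum\delta_kz_k^\top\Lambda_N^{-1/2}\Big\|^2\le\frac{\|U_N\|^2\operatorname{tr}R_N}{a_N}\sum\|\Lambda_N^{-1/2}z_k\|^2=o_p(1).$$
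So the first bracket in (28) equals $\Lambda_N^{1/2}(I+o_p(1))\Lambda_N^{1/2}$.

Next we show that $E_N=o_p(\sqrt{a_N})$. The times with $f_k>1/2$ contribute $O(1+K_N)=o_p(\sqrt{a_N})$. Each entry $W_N$ of the remaining sum is a locally square-integrable martingale with $\langle W\rangle_N\le\sigma^2\operatorname{tr}R_N=o_p(a_N)$. Lenglart's inequality [16],
$$\mathbb P(W_N^2>x)\le y/x+\mathbb P(\langle W\rangle_N\ge y),\qquad x,y>0,$$
then gives $W_N=o_p(\sqrt{a_N})$.

Multiply (28) by $\Lambda_N^{-1/2}$. Lemma A4 and $\hat\Pi_N\to\Pi$ give (13).

(ii) Put $A=\Theta B$, $\Lambda_N=A^\top D_NA$ and $O_N=D_N^{1/2}A\Lambda_N^{-1/2}$. Then $O_N^\top O_N=I_r$, $O_NO_N^\top=P_N$ and $\Lambda_N^{-1/2}z_k=O_N^\top D_N^{-1/2}\varphi_k$. So $\{z_k\}$ is stable. As $\Theta=AB^\top$, part (i) gives
$$D_N^{1/2}\Theta(\hat\Pi_N-\Pi)=P_NZ_N(I-\Pi)+o_p(1).$$
By Lemma A4,
$$D_N^{1/2}\tilde\Theta_{N+1}=(D_N^{-1/2}V_ND_N^{-1/2})^{-1}(Z_N-D_N^{-1/2}\Theta)=Z_N+o_p(1).$$
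Substituting both into (26) proves (14).

Every subsequence has a further subsequence along which the deterministic projectors $P_N$ converge, say to $P$. The map $Y\mapsto Y\Pi+PY(I-\Pi)$ is an orthogonal projection of rank $dr+r(n-r)$. Since $D_N^{-1/2}V_ND_N^{-1/2}\to I$ in probability, (15) holds along that subsequence. It therefore holds along the whole sequence. ∎

### F. Proof of Theorem 4

By rescaling the outputs and $\Theta$, we may take $\sigma=1$.

*Step 1: a hidden subsystem.* Fix $q\in\{1,2\}$ and a unit vector $b\in\mathbb R^q$. Consider observations
$$\zeta_j=b\,h^\top\psi_j+\xi_j,\qquad h,\psi_j\in\mathbb R^{q+1},$$
with i.i.d. noise $\xi_j\sim\mathcal N(0,I_q)$. Let $\Theta'_j\in\mathbb R^{(q+1)\times q}$ and $V'_{j-1}$ be the RLS quantities built from the first $j-1$ of them. Choose $\psi_j$ measurably so that
$$\Theta_j'^\top\psi_j=0,\qquad\psi_j^\top(V'_{j-1})^{-1}\psi_j=1/j.\tag{29}$$
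This is possible because $\Theta_j'^\top$ has a nontrivial kernel. The rule uses neither $b$ nor $h$. Its leverages are $1/(j+1)$, and $\det V'_j=j+1$. In particular, $\|\psi_j\|^2\le\|V'_{j-1}\|/j\le1$.

Draw $h\sim\mathcal N(0,I_{q+1})$. Given the first $j-1$ observations, $h$ has law $\mathcal N(\Theta'_jb,(V'_{j-1})^{-1})$. By (29), the $\zeta_j$ are therefore independent, with laws $\mathcal N(0,I_q+bb^\top/j)$.

Kakutani's theorem [11] states that products of pairwise equivalent laws are equivalent if the squared Hellinger distances are summable. Here the squared distances from $\mathcal N(0,I_q)$ are $O(j^{-2})$. Hence
$$\text{the law of }(\zeta_j)_{j\ge1}\text{ with random }h\text{ is equivalent to its law with }h=0.\tag{30}$$

Let $Q'_j$ be the matrix of Lemma A2 for this subsystem. Its prediction errors are $-b\,h^\top\psi_j$, so (17) gives
$$b^\top Q'_jb+\sum_{i\le j}\frac i{i+1}(h^\top\psi_i)^2\sim\log j.$$
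The posterior formula shows that $b^\top Q'_jb$ has law $\chi^2_{q+1}$. By the Borel–Cantelli lemma, it is $o(\log j)$ along $j=2^t$. The sum is monotone in $j$, so
$$\sum_{i\le j}(h^\top\psi_i)^2\sim\log j\quad\text{a.s., for almost every }h.\tag{31}$$

*Step 2: the feedback law.* Fix $\nu\ge0$. In round $j$, apply the regressors $j^{-1/2}e_1,\dots,j^{-1/2}e_\nu$ in turn. Then apply $\psi_j$ in coordinates $\nu+1,\dots,\nu+q+1$, and let $\zeta_j$ consist of coordinates $r,\dots,r+q-1$ of the resulting output.

The matrix $V_N$ is block diagonal, and the deterministic regressors have total leverage $O(\log\log N)$. So $\|\varphi_k\|\le1$, $f_N=O(1/N)$ and $F_N\sim\log N$. The parameter matrices below are padded with zeros to size $d\times n$.

*Step 3: proof of (i).* Take $q=1$, $b=1$ and $\nu=r-1$. Let $\Theta^h=\operatorname{diag}(2I_{r-1},h)$, where $h$ is a $2\times1$ block.

The matrix $\Theta^0$ has rank $r-1$ and satisfies Assumption 2(b). By (31), for almost every $h$ the matrix $\Theta^h$ has rank $r$, with $\bar s_N=O(s_N)$ and $s_N/F_N\to1$.

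Suppose an estimator eventually equals $r-1$ a.s. under $\Theta^0$. By (30) and Fubini's theorem, it does the same under $\Theta^h$ for almost every $h$. This proves (i).

*Step 4: proof of (ii).* Take $q=2$ and $\nu=r$. For $\mu\in\mathbb R^2\setminus\{0\}$, put $b=\mu/\|\mu\|$ and
$$\Theta^{\mu,h}=\operatorname{diag}\left(\sqrt{c'}\,I_{r-1},\begin{bmatrix}\mu^\top\\hb^\top\end{bmatrix}\right).$$
This matrix has rank $r$. By (31), for almost every $(\mu,h)$ with $c<1+\|\mu\|^2<c'$, Assumptions 1–3 hold and
$$s_N/F_N\to1+\|\mu\|^2,\qquad s_N-F_N\sim\|\mu\|^2\log N.\tag{32}$$

Let $N$ be the last step of round $j$, and put $\epsilon_j=\|\check\Pi_N-\Pi\|$. Let $\check P$ be the principal submatrix of $\check\Pi_N$ in coordinates $r,r+1$, so that $\|\check P-bb^\top\|\le\epsilon_j$. Choose measurably a unit eigenvector $w_j$ for its smaller eigenvalue $\lambda$. Then $|\lambda|\le\epsilon_j$ and $b^\top(bb^\top-\check P)w_j=(1-\lambda)b^\top w_j$. Consequently,
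$$(1-\epsilon_j)\,|w_j^\top\mu|\le\epsilon_j\|\mu\|.\tag{33}$$

First let $h=0$ and draw $\mu\sim\mathcal N(0,I_2)$. Given $j$ rounds, $\mu$ is Gaussian with some mean $\bar\mu_j$ and covariance $I_2/t_j$, where $t_j=1+\sum_{i\le j}1/i$. We claim that
$$\limsup_{j\to\infty}\frac{t_j\,|w_j^\top\mu|^2}{2\log\log t_j}\ge1\quad\text{a.s.}\tag{34}$$

Fix $\rho>1$ and $0<\theta<1-1/\rho$. Select rounds $j_i$ with $t_{j_i}\sim\rho^i$, and abbreviate the index $j_i$ to $(i)$. Given the data through round $j_i$, the variable $w_{(i)}^\top\bar\mu_{(i+1)}$ is Gaussian with variance $1/t_{(i)}-1/t_{(i+1)}$. Whatever its mean, the event
$$|w_{(i)}^\top\bar\mu_{(i+1)}|^2>2\theta\log i/t_{(i)}$$
has conditional probability at least $i^{-\theta/(1-1/\rho)+o(1)}$. These bounds are not summable. By the conditional Borel–Cantelli lemma, the event occurs infinitely often.

On the other hand, $t_{(i+1)}\|\mu-\bar\mu_{(i+1)}\|^2$ has law $\chi^2_2$, so it is eventually at most $4\log i$. Hence
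$$\limsup_i|w_{(i)}^\top\mu|\sqrt{t_{(i)}/(2\log i)}\ge\sqrt\theta-\sqrt{2/\rho}.$$
Since $\log i\sim\log\log t_{(i)}$, letting $\rho\to\infty$ and $\theta\to1$ proves (34).

Now apply (30) conditionally on $\mu$. All observations other than the $\zeta_j$ are independent of them, with a law that does not involve $h$. So (34) also holds when $h$ is an independent standard Gaussian vector. By Fubini's theorem, it holds a.s. under $\Theta^{\mu,h}$ for almost every $(\mu,h)$.

Choose such a pair that also satisfies (32). On paths where $\epsilon_j\to0$, (16) follows from (32)–(34). On the remaining paths, its left side is infinite. ∎

### G. Proof of Proposition 1

Let $\Theta\in\mathbb R^{3\times2}$ have entry one in position $(1,1)$ and zeros elsewhere. Put $u=(1,1)^\top/\sqrt2$ and $\rho_j=(1+\log(j+1))^{3/2}$ for $j\ge0$.

Round $j$ first applies the three probes $\sqrt{\rho_j-\rho_{j-1}}\,e_i$, $i=1,2,3$. It then applies a regressor $\varphi_k\in\operatorname{span}(e_2,e_3)$ with
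$$\varphi_k^\top\Theta_ku=0,\qquad\varphi_k^\top V_{k-1}^{-1}\varphi_k=1/j.$$
We choose it as a measurable function of $V_{k-1}$ and the last two coordinates of $\Theta_ku$.

Each probe in round $j$ satisfies
$$\varphi_k^\top V_{k-1}^{-1}\varphi_k\le(\rho_j-\rho_{j-1})/\rho_{j-1}.\tag{35}$$
Hence $f_N\to0$ and $\log\det V_N\sim F_N\sim\log N$. Also $\lambda_{\min}(N)\sim s_N\sim(\log N)^{3/2}$, so the Lai–Wei condition holds. The sequence $z_k$ is deterministic and bounded, with divergent energy, so it is stable. Theorem 3(i) gives the first assertion.

The matrix $V_N$ is block diagonal, and the last two coordinates form a subsystem with parameter zero. Mark its quantities by primes, and put $q_N=u^\top Q'_Nu$. By (17),
$$q_N+A_N=(1+o(1))\log N,\qquad A_N=\sum(1-f'_k)(u^\top g'_k)^2.\tag{36}$$
Only two probes per round contribute to $A_N$. Each contributes at most $q_{k-1}$ times the right side of (35).

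Let $N'=\lfloor N^{4/5}\rfloor$ and $\Delta=\log N-A_{N'}$. By (36), $\Delta\ge(1/5-o(1))\log N$, and $q_k\le(1+o(1))\Delta$ for $N'\le k\le N$. Over the contributing probes in this range, the bounds (35) sum to $3\log(5/4)+o(1)$, and $3\log(5/4)<0.67$. So eventually $A_N-A_{N'}\le0.7\Delta$. Then (36) gives, almost surely for large $N$,
$$0.05\log N\le q_N\le2\log N.\tag{37}$$

By the Eckart–Young theorem, $\Pi_N^{\rm RR}$ projects onto the leading eigenvector of
$$Y=\Big(\sum\varphi_ky_{k+1}^\top\Big)^\top(V_N-I)^{-1}\Big(\sum\varphi_ky_{k+1}^\top\Big).$$
The first coordinate of the regressors contributes $s_Ne_1e_1^\top+O_p(\sqrt{s_N})$ to $Y$. The other two contribute $\Xi^\top\Xi$, where $\Xi=(V'_N-I)^{-1/2}\sum\varphi'_k\varepsilon_{k+1}^\top$.

We have $\|\Xi u\|^2\sim q_N$. For a unit vector $v\perp u$, the sequence $v^\top\varepsilon_k$ is independent of all the regressors, so $\|\Xi v\|^2$ has law $\chi^2_2$. Since $\sqrt{s_N}=o(\log N)$, (37) gives
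$$Y_{12}=q_N/2+o_p(\log N),\qquad\operatorname{tr}Y=(1+o_p(1))s_N.$$

If the leading eigenvector makes an angle $\vartheta$ with $e_1$, then $|Y_{12}|=(\lambda_1(Y)-\lambda_2(Y))|\sin\vartheta\cos\vartheta|$. Therefore
$$\|\Pi_N^{\rm RR}-\Pi\|=|\sin\vartheta|\ge\frac{|Y_{12}|}{\operatorname{tr}Y}\ge(0.025-o_p(1))(\log N)^{-1/2}.\qquad∎$$
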